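\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\def\PP{\mathbb P}
\def\PE{\mathbb E}
\def\X{\mathsf X}
\def\1{\mathbf 1}
\def\I{\mathrm i}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{step}{Step}

\begin{document}

\title{Forgetting of recurrent Markov chains without irreducibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend Orey's theorem to chains on Polish spaces that need be neither
irreducible nor positive recurrent, with total variation replaced by a bounded
Wasserstein distance. We assume that the chain returns to a set $C$ from every
point, that it stays in $C$ for one step with probability bounded below, and that
copies started in $C$ can be coupled asymptotically with probability bounded
below. Simultaneous returns of two copies are not required. For nonexpansive
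kernels we obtain explicit bounds. Under the contraction and smallness conditions
of the weak Harris theorem for a metric, and a drift condition giving return time
tails $O(n^{-\alpha})$ with $0<\alpha<1$, the rate is
$n^{-\alpha^2/(2-\alpha)}\log n$. Among bounds that depend only on the constants
in the assumptions this rate is optimal, logarithm included.
\end{abstract}

\section{Introduction}
Consider a Markov kernel $P$ on a Polish space $\X$. Throughout, $d\le1$ is either
a complete metric generating the topology of $\X$, or the discrete metric
$\1_{\{x\ne x'\}}$. Let $\mathcal L$ be the set of Borel functions
$g:\X\to[0,1]$ with $|g(x)-g(x')|\le d(x,x')$. For two probability measures, put
\[
\|\xi-\xi'\|_d:=\sup_{g\in\mathcal L}|\xi(g)-\xi'(g)|\;.
\]
This is the Wasserstein distance. It equals the smallest mean of $d$ under a
coupling of $\xi$ and $\xi'$, and an optimal coupling can be chosen measurably
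\cite{Lindvall,Villani}. For the discrete metric it is half the total variation
norm. Orey's theorem \cite{Orey,JO} states that an aperiodic Harris recurrent
chain forgets its starting point in total variation, even if it has no invariant
probability. We look for bounds of the form
\begin{equation}\label{eq:proto}
r(n)\,\|P^n(x,\cdot)-P^n(x',\cdot)\|_d\le V(x)+V(x')\;,\qquad x,x'\in\X\;,
\end{equation}
with a computable sequence $r(n)\to\infty$, which require neither an invariant
probability nor irreducibility.

Douc, Moulines and Soulier \cite{DMS} prove such bounds in total variation. Their
main theorem assumes nothing but a small set $C$, and is expressed through the
time that \emph{two} copies of the chain need to be in $C$ together. They control
this time by the drift condition of \cite{DFMS}, which forces positive recurrence,
and they take $C$ large. They reduce it to the hitting time of one copy when the
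chain is stochastically monotone.

Many chains have no accessible small set, because their transition laws from
different points are mutually singular. Delay equations and observation driven time
series are examples. For them, Hairer, Mattingly and Scheutzow \cite{HMS}
proved a weak form of Harris' theorem, later extended to subgeometric rates in
\cite{Butkovsky,DFM}. These results also use simultaneous returns, as does the
convergence criterion in \cite[Section 2]{HMS}. The convergence theorems of Kulik
and Scheutzow \cite{KS} assume an invariant probability.

For a null recurrent chain, simultaneous returns may fail under every Markovian
coupling (Section~\ref{sec:limits}). The first rates in Orey's theorem for such
chains are due to Chevyrev and Korepanov \cite{CK}; see \cite{maps} for
intermittent maps. They estimate the effect of a time shift on a renewal chain, in
total variation, and pass from there to Harris chains. This route needs a
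regeneration structure.

The purpose of this paper is to dispense with both simultaneous returns and
regeneration. We proceed in two stages. Theorem~\ref{th:orey} extends Orey's
theorem to asymptotic couplings, and Theorem~\ref{th:main} gives, for nonexpansive
kernels, explicit bounds in terms of the return times of one copy. Both assume a
one step aperiodicity condition. In Section~\ref{sec:drift} we then allow the
drift in \cite{DFMS} to vanish at infinity. For a polynomially vanishing drift and
a sufficiently fast asymptotic coupling, Theorem~\ref{th:poly} identifies the best
rate that the constants in the assumptions can guarantee. The speed of the
coupling enters this rate. An exponential speed costs a logarithm, and a
polynomial speed changes the exponent.

\section{Explicit bounds for the rate of forgetting}
Fix a nonempty Borel set $C$. Write $\PP_x$ for the law of the chain $(X_t)$
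started at $x$, and set $\sigma=\inf\{t\ge0:X_t\in C\}$ and
$\tau=\inf\{t\ge1:X_t\in C\}$. Periodic behaviour is excluded by the following
assumption.
\begin{enumerate}
\item[\bf A1] There is $\beta\in(0,1/2]$ such that $P(x,C)\ge\beta$ for all
$x\in C$.
\end{enumerate}
The qualitative result needs no continuity of $P$.

\begin{theorem}\label{th:orey}
Assume {\bf A1} and $\PP_x(\tau<\infty)=1$ for all $x\in\X$. Suppose that there is
$\epsilon>0$ such that, for all $x,x'\in C$, some coupling of $\PP_x$ and
$\PP_{x'}$ gives probability at least $\epsilon$ to the event
$\{d(X_n,X'_n)\to0\}$. Then, for all $x,x'\in\X$, some coupling of $\PP_x$ and
$\PP_{x'}$ gives this event probability one. In particular,
$\|P^n(x,\cdot)-P^n(x',\cdot)\|_d\to0$.
\end{theorem}

The quantitative result uses two more assumptions. In the second, $k\ge1$ is an
integer, $\epsilon\in(0,1]$ and $\delta\ge0$.
\begin{enumerate}
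\item[\bf A2] $\|P(x,\cdot)-P(x',\cdot)\|_d\le d(x,x')$ for all $x,x'\in\X$.
\item[\bf A3] $(k,\epsilon,\delta)$: There is a kernel $K$ from $C\times C$ to
$\X\times\X$ such that each measure $K(x,x';\cdot)$ has mass $\epsilon$, has
marginals bounded above by $P^k(x,\cdot)$ and $P^k(x',\cdot)$, and satisfies
$\int d(z,z')\,K(x,x';\mathrm dz,\mathrm dz')\le\epsilon\delta$.
\end{enumerate}
Thus two copies started in $C$ can be brought within mean distance $\delta$, in $k$
steps, on an event of probability $\epsilon$. A small set in the sense of
\cite{DMS} satisfies {\bf A3}$(1,\epsilon,0)$. Recurrence is measured by the
nonincreasing functions
\[
p(u)=\sup_{y\in C}\PE_y[1\wedge(\tau/u)]\;,\qquad
p_x(u)=\PE_x[1\wedge(\sigma/u)]\;,\qquad u>0\;.
\]

\begin{theorem}\label{th:main}
Assume {\bf A1}, {\bf A2} and {\bf A3}$(k,\epsilon,\delta)$, and let $n\ge1$.

\medskip\noindent
For all $x\in\X$,
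\begin{equation}\label{eq:shift}
\|P^n(x,\cdot)-P^{n+1}(x,\cdot)\|_d\le B_n+3p_x(n)\;,
\end{equation}
where, $N$ ranging over the positive integers,
\[
B_n=\inf_{N}\left\{\frac1N+64\,\delta\sum_{r=1}^Np(r)^2
+\frac{400\,p(n)}{\epsilon\beta}\sum_{r=1}^N\big[p(r)+k\,p(r)^2\big]\right\}\;.
\]
Let $\rho\in(0,n]$ be such that
$\sup_{y\in C}\|P^n(y,\cdot)-P^{n+1}(y,\cdot)\|_d\le1/\rho$, for instance
$\rho=1/B_n$. Then, for all $x,x'\in\X$,
\begin{equation}\label{eq:two}
\|P^{2n}(x,\cdot)-P^{2n}(x',\cdot)\|_d
\le\delta+\frac{2k}{\epsilon}\,p(\rho)+p_x(\rho)+p_{x'}(\rho)\;.
\end{equation}
\end{theorem}

\begin{remark}
Assumption {\bf A2} says that $P\mathcal L\subset\mathcal L$. Hence
$\|\xi P^n-\xi'P^n\|_d$ is nonincreasing in $n$, and \eqref{eq:two} also controls
odd times. If {\bf A3} holds for several triples, one may be used to find $\rho$
and another in \eqref{eq:two}.
\end{remark}

No strict contraction is assumed in Theorem~\ref{th:main}, and $\epsilon$ may tend
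to zero with $\delta$. This leads to a necessary and sufficient condition.

\begin{corollary}
Assume {\bf A1}, {\bf A2} and $p(u)\to0$ as $u\to\infty$. Then
$\|P^n(x,\cdot)-P^n(x',\cdot)\|_d\to0$ uniformly on $C\times C$ if and only if, for
every $\delta>0$, {\bf A3}$(k,\epsilon,\delta)$ holds for some $k$ and $\epsilon$.
In that case the distance tends to zero for all $x,x'$ from which $C$ is reached
almost surely.
\end{corollary}
\begin{proof}
For necessity take $\epsilon=1$, $k$ large and an optimal coupling. For sufficiency,
the choice $\delta=N^{-2}$ gives $\limsup_nB_n\le65/N$. Since $N$ is arbitrary, we
can let $\rho\to\infty$ with $n$ in \eqref{eq:two}, and then let $\delta\to0$.
\end{proof}

\subsection{Drift conditions without positive recurrence}\label{sec:drift}
We now give conditions under which the bounds can be evaluated. The first is the
drift inequality of \cite{DFMS}, except that $\phi$ is nonincreasing and may tend
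to zero.

\medskip\noindent
{\bf Condition D}$(\phi,V,C)$: The function $V:\X\to[1,\infty)$ is Borel and
bounded on $C$, the function $\phi:[1,\infty)\to(0,\infty)$ is continuous and
nonincreasing, and $PV+\phi\circ V\le V+b\1_C$ for some constant $b\ge0$.

\medskip\noindent
Let $R_\phi:[0,\infty)\to[1,\infty)$ be the inverse of
$H_\phi(v)=\int_1^v\mathrm ds/\phi(s)$. It increases to infinity.

\begin{proposition}\label{prop:drift}
Under {\bf D}$(\phi,V,C)$, we have $\PP_x(\tau<\infty)=1$ for all $x$, and
\[
p_x(u)\le\frac{4V(x)}{R_\phi(u)}\;,\qquad p(u)\le\frac{4(b+\sup_CV)}{R_\phi(u)}\;.
\]
\end{proposition}

The second condition is that of the weak Harris theorem. In the terms of
\cite{HMS}, $d$ is contracting and $C$ is $d$-small for $P^m$. Unlike \cite{HMS},
we require $d$ to be a metric.

\medskip\noindent
{\bf Condition W}$(\lambda,m,\epsilon)$: For some $\lambda\in(0,1)$, $m\ge1$ and
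$\epsilon\in(0,1]$,
\begin{align*}
\|P(x,\cdot)-P(x',\cdot)\|_d&\le\lambda\,d(x,x')&&\text{if }d(x,x')<1\;,\\
\|P^m(x,\cdot)-P^m(x',\cdot)\|_d&\le1-\epsilon&&\text{if }x,x'\in C\;.
\end{align*}

\begin{proposition}\label{prop:W}
Condition {\bf W}$(\lambda,m,\epsilon)$ implies {\bf A2}, the coupling hypothesis
of Theorem~\ref{th:orey}, and {\bf A3}$(k,\epsilon,\lambda^{k-m}/\epsilon)$ for all
$k\ge1$.
\end{proposition}

\paragraph{Polynomial rates}
Let $\phi(v)=cv^{1-1/\alpha}$ with $c>0$ and $\alpha\in(0,1)$, so that
$R_\phi(u)=(1+cu/\alpha)^\alpha$. Put $\kappa=\alpha^2/(2-\alpha)$. Suppose that
{\bf A3}$(k,\epsilon,\delta_k)$ holds for all $k\ge1$, with $\epsilon$ fixed. We
consider two speeds of coupling, and attach a sequence $e_n$ to each.
\begin{enumerate}
\item[(a)] $\delta_k\le A\lambda^k$ with $\lambda\in(0,1)$. Then
$e_n=n^{-\kappa}\log n$. This case covers Condition {\bf W}.
\item[(b)] $\delta_k\le Ak^{-\gamma}$ with
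$\gamma>\max\{1/(1-\alpha),\,2(1-\alpha)/\alpha\}$. Then
$e_n=n^{-\kappa\gamma/(1+\gamma)}$.
\end{enumerate}

\begin{theorem}\label{th:poly}
(i) Assume {\bf A1}, {\bf A2}, {\bf D}$(\phi,V,C)$ with $\phi$ as above, and either
(a) or (b). There is $M$, depending only on $\sup_CV$ and the constants in these
assumptions, such that for all $n\ge2$ and $x,x'\in\X$,
\begin{align}
\|P^n(x,\cdot)-P^{n+1}(x,\cdot)\|_d&\le M\,V(x)\,n^{-\alpha/(2-\alpha)}\;,
\label{eq:polyshift}\\
\|P^n(x,\cdot)-P^n(x',\cdot)\|_d&\le M\big[e_n+\{V(x)+V(x')\}\,n^{-\kappa}\big]\;.
\label{eq:polytwo}
\end{align}
(ii) Fix $\alpha$, one of the two cases, and $\gamma$ in case (b). There is $c_0>0$
with the following property. For every large $n$ there is a kernel satisfying the
assumptions of (i), with $V=1$ on $C$ and constants independent of $n$, and there
are points $x,x'\in C$ and $x''\in\X$, such that
\begin{align*}
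\|P^n(x,\cdot)-P^{n+1}(x,\cdot)\|_d&\ge c_0\,n^{-\alpha/(2-\alpha)}\;,\\
\|P^n(x,\cdot)-P^n(x',\cdot)\|_d&\ge c_0\,e_n\;,\\
\|P^n(x,\cdot)-P^n(x'',\cdot)\|_d&\ge c_0\,V(x'')\,n^{-\kappa}\;.
\end{align*}
In case (a) this kernel satisfies {\bf W}$(3/4,1,1/4)$.
\end{theorem}

So \eqref{eq:proto} holds with $r(n)$ of order $1/e_n$, and no better order can be
computed from the constants alone. The kernel in (ii) depends on $n$, and a given
chain may forget faster. For smaller $\gamma$, Theorem~\ref{th:main} still applies,
but we do not determine the best exponent.

\paragraph{Logarithmic rates}
Assume {\bf A1}, {\bf W} and {\bf D} with $\phi(v)=c\exp(-v)$. Then
$p(u)=O(1/\log u)$. Take $k$ a large multiple of $\log\log n$ and
$N\asymp(\log n\log\log n)^{1/2}$. This gives $B_n=O(1/N)$. Now use \eqref{eq:two}
with $k$ a large multiple of $\log\log\log n$. The resulting bound is of order
$\{\log\log\log n+V(x)+V(x')\}/\log\log n$.

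\paragraph{Positive recurrent chains}
Assume {\bf A1}, {\bf W} and {\bf D} with $\phi$ constant. The last condition follows
from any of the usual geometric or subgeometric drift conditions towards $C$, with
$V$ finite and bounded on $C$. Taking $N=n$ and $k$ a large multiple of $\log n$, we
get, for $n\ge2$,
\[
\|P^n(x,\cdot)-P^n(x',\cdot)\|_d\le M\{\log n+V(x)+V(x')\}\,\frac{\log n}{n}\;.
\]
Every level set of $V$ is therefore $d$-small for a computable iterate of $P$. The
theorems of \cite{HMS,Butkovsky,DFM} ask for smallness of a large set, as does the
condition $\inf_{x\notin C}\phi\circ V(x)>b$ of \cite{DMS}. Under {\bf A1} and
{\bf W}, smallness of large level sets follows from that of $C$, whatever its size.

\subsection{Observation driven chains}
Let $a\in(0,1)$ and let $\psi:\mathbb N\to[0,\infty)$ be arbitrary. On $[0,\infty)$,
consider the Poisson autoregression
\[
X_{t+1}=aX_t+\psi(Y_t)\;,
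\]
where, given the past, $Y_t$ is Poisson with mean $X_t$. The stationary theory of
such models is developed in \cite{DDM}. The chain is not irreducible: from each
point it can reach only countably many points, and each point can be reached from
only countably many.

Take $d(x,x')=1\wedge\{2|x-x'|/(1-a)\}$ and $C=[0,v]$ with $v\ge\psi(0)/(1-a)$.
Poisson variables with means $x$ and $x'$ can be made equal with probability at least
$1-|x-x'|$. This gives the first half of {\bf W} with $\lambda=(1+a)/2$. From a point
of $C$, a zero count has probability at least $\exp(-v)$ and keeps the chain in $C$.
This gives {\bf A1}. After $m$ common zero counts, two copies are within $a^mv$ of
each other, which gives the second half of {\bf W} for large $m$. By
Theorem~\ref{th:orey}, \emph{the chain forgets its starting point as soon as some
bounded interval is reached almost surely from every point}.

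Suppose now that $\psi(y)\le(1-a)y+c_2$ for all $y$, where $0<2c_2<(1-a)^2$. Take
$0<\alpha<1-2c_2/(1-a)^2$ and $V(x)=(1+x)^\alpha$. On $(-1,\infty)$ the function
$(1+u)^\alpha$ lies below its Taylor polynomial of degree three at $0$. The second
and third central moments of $Y_0$ both equal $x$. Hence, as $x\to\infty$,
\[
PV(x)-V(x)\le\alpha(1+x)^{\alpha-1}\big\{c_2-(1-\alpha)(1-a)^2/2+O(1/x)\big\}\;.
\]
So Theorem~\ref{th:poly}(i), case (a), applies for $v$ large, although $\psi$ need
not be monotone.

If also $\psi(y)\ge(1-a)y+c_1$ for all $y$, with $c_1>0$, there is no invariant
probability. Indeed, for $g_s(x)=\exp(-sx)$ and $0<s\le1$, we have
$Pg_s(x)\le\exp(-sc_1-sx+s^2x/2)$. The function $(g_s-Pg_s)/s$ is then bounded below
by $-1$, and its lower limit as $s\to0$ is at least $c_1$. Its integral under an
invariant probability would be zero, contradicting Fatou's lemma.

\subsection{Markovian couplings and local contraction}\label{sec:limits}
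Let $0<\alpha<\alpha'<1/2$, and define a law $(f_j)_{j\ge1}$ by
$\sum_jf_jz^j=1-(1-z)^{\alpha'}$. On $\mathbb N$, let $Q(r,r-1)=1$ for $r\ge1$ and
$Q(0,j-1)=f_j$. Theorem~\ref{th:poly}(i) applies with the discrete metric, $C=\{0\}$
and $V(r)=(1+r)^\alpha$. Since $\sum_nQ^n(0,0)z^n=(1-z)^{-\alpha'}$, we have
$Q^n(0,0)\asymp n^{\alpha'-1}$, and the irreducible kernel $Q\otimes Q$ is transient.
Away from $(0,0)$ one coordinate moves deterministically, so every Markovian
coupling agrees there with $Q\otimes Q$. Thus any finite set of pairs is missed with
positive probability from some starting pair. One step small sets are finite here,
so the bound of \cite[Theorem 1]{DMS} is infinite for some pair, whichever coupling
kernel is chosen.

The same chain shows that {\bf A3} cannot be replaced by strict contraction on all
level sets, which is the type of assumption used in \cite{Butkovsky,DFM}. Let $G$ be
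the Green function of $Q\otimes Q$, and put $U=\sum_zc_zG(\cdot,z)/G(z,z)$, where
the weights $c_z$, $z\in\mathbb N^2$, are positive and sum to one. Then $0<U\le1$
and $(Q\otimes Q)U<U$. Let $P$ act as $Q$ on each of two disjoint copies of
$\mathbb N$. Put distinct points of the same copy at distance one. Put $r$ in the
first copy and $r'$ in the second at distance $\{1+U(r,r')\}/2$. This is a metric,
because all nonzero distances lie in $[1/2,1]$. Conditions {\bf A1}, {\bf A2} and
{\bf D} hold, with $C$ made of the two origins. The level sets of $V$ are finite,
and on each of them some iterate of $P$ is a strict contraction. Yet chains started
in different copies stay at distance at least $1/2$.

\section{Proof of Theorem~\ref{th:orey}}
The first step adapts the classical tail $\sigma$-field and zero-two law arguments
\cite{BF,JO,OS}. The second relates couplings to invariant events by duality, an
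idea developed for equivalence relations in \cite{Jaffe,PR}.

On $\Omega=\X^{\mathbb N}$, with shift $T$, consider the Borel equivalence relation
$E=\{(\omega,\omega'):d(\omega_n,\omega'_n)\to0\}$. Let $\mathcal A$ be the
$\sigma$-field of universally measurable sets that are unions of $E$-classes.
Analytic sets are universally measurable, and the Markov property extends to
universally measurable events \cite[Chapter 7]{BS}.

\begin{step}
\emph{If $A\in\mathcal A$ and $\PP_x(A)>0$ for some $x$, then $\PP_y(A)=1$ for all
$y$.}
\end{step}
\begin{proof}
The coupling hypothesis gives
\begin{equation}\label{eq:overlap}
|\PP_y(A)-\PP_z(A)|\le1-\epsilon\;,\qquad y,z\in C,\ A\in\mathcal A\;.
\end{equation}
Fix $o\in\X$. Let $A_n$ be the set of paths that belong to $A$ once $n$ copies of
$o$ are put in front of them. Then $A_n\in\mathcal A$ and $A=T^{-n}A_n$. By the
Markov property and martingale convergence, almost surely from any starting point,
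\[
\PP_{X_n}(A_n)\to\1_A\;,\qquad\PP_{X_n}(T^{-1}A_n)\to\1_{T^{-1}A}\;.
\]
For $y\in C$, {\bf A1} and \eqref{eq:overlap} yield
\[
\PP_y(T^{-1}A_n)=\int P(y,\mathrm dz)\,\PP_z(A_n)
\ge\beta\{\PP_y(A_n)-1+\epsilon\}\;.
\]
Since $C$ is visited infinitely often, $A\subset T^{-1}A$ almost surely. The same
holds for the complement. So every set of $\mathcal A$ is almost surely shift
invariant under every $\PP_y$. Consequently $\PP_y(A_n)=\PP_y(A)=:h(y)$, and
$h(X_n)\to\1_A$. If $\PP_x(A)>0$, this forces $\sup_Ch=1$, and then
$\inf_Ch\ge\epsilon$ by \eqref{eq:overlap}. Hence $\1_A\ge\epsilon$ almost surely
from every point.
\end{proof}

\begin{step}
\emph{Construction of the coupling.}
\end{step}
We use Kellerer's duality theorem \cite{Kellerer}: if $\mu,\mu'$ are finite measures
of equal mass on a Polish space $\Omega$ and $E\subset\Omega^2$ is Borel, then
\[
\sup_\xi\xi(E)=\inf\{\mu(B)+\mu'(B'):E\subset(B\times\Omega)\cup(\Omega\times B')\}\;,
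\]
where $\xi$ has marginals $\mu,\mu'$, and $B,B'$ are Borel. Let $\mu\le\PP_x$ and
$\mu'\le\PP_{x'}$ have mass $c>0$, and let $B,B'$ be as in the infimum. The union $A$
of the classes that meet $B^c$ is analytic and contained in $B'$. If $\mu(B)<c$,
then $\PP_x(A)>0$, and Step 1 gives $\mu'(B')=c$. The infimum is therefore at least
$c$, and some $\xi$ has $\xi(E)\ge c/2$.

Start from $\PP_x$ and $\PP_{x'}$, keep the restriction of such a $\xi$ to $E$,
subtract its marginals, and repeat. The remaining mass is at least halved each time.
The sum of the kept measures is a coupling carried by $E$. \qed

\section{Proof of Theorem~\ref{th:main}}
\setcounter{step}{0}
To compare times $n$ and $n-1$, we follow one trajectory with two clocks. As in the
couplings of Ornstein and Mineka for random walks \cite{Ornstein,Mineka,Lindvall},
the lag between the clocks makes symmetric steps until it vanishes. Here a step
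consists of inserting or deleting a stretch of trajectory from $C$ to $C$, and
{\bf A3} repairs the junction. The number of excursions in the stretch grows with the
current lag, which is what produces the optimal rate. We write this construction as
a backward induction.

Let $\tau_\ell$ be the time of the $\ell$-th return to $C$. Since
$t\mapsto1\wedge(t/u)$ is subadditive, the strong Markov property gives
\begin{equation}\label{eq:subadd}
\PE_y[1\wedge(\tau_\ell/u)]\le\ell\,p(u)\;,\qquad y\in C\;.
\end{equation}
Note also that $p(u)\ge1\wedge(1/u)$, $p(u/3)\le3p(u)$ and $p_x(u/3)\le3p_x(u)$. In
particular $p(1)=1$ and $B_n\ge400k/n$. Thus $1/B_n\le n$, and \eqref{eq:shift} is
trivial if $k>n/3$. In Steps 1 to 3 we put $u=n/3$, assume $k\le u$, and fix $N$.

\begin{step}
\emph{For an integer $i\ge1$, let $\ell=\ell(i)=1\vee\lfloor1/(2p(i))\rfloor$. Then}
\begin{equation}\label{eq:ell}
\frac1{4p(i)}\le\ell\le i\;,\qquad\inf_{y\in C}\PP_y(\tau_\ell\le i)\ge\beta\;.
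\end{equation}
\end{step}
\begin{proof}
The bounds on $\ell$ follow from its definition and $p(i)\ge1/i$. If $p(i)\le1/2$,
then $\PP_y(\tau_\ell>i)\le\ell p(i)\le1/2$ by \eqref{eq:subadd}. Otherwise
$\ell=1$, and {\bf A1} applies.
\end{proof}

\begin{step}
\emph{Define}
\[
w(r)=64\,\delta p(r)^2+\frac{384\,p(n)}{\epsilon\beta}\big[p(r)+kp(r)^2\big]\;,\qquad
F(i)=\frac iN+\sum_{r=1}^N(i\wedge r)\,w(r)\;.
\]
\emph{If $1\le i<N$ and $\ell=\ell(i)\le j\le i$, then}
\begin{equation}\label{eq:concave}
2F(i)-F(i+j)-F(i-j)\ge2\delta+\frac{(2\ell+4k)\,p(u)}{\epsilon\beta}\;.
\end{equation}
\end{step}
\begin{proof}
The left side equals $\sum_{r=1}^N(j-|i-r|)_+\,w(r)$. Keep the terms with
$i-\ell<r\le i$. Since $w$ is nonincreasing, they sum to at least $\ell^2w(i)/2$. Now
use $\ell p(i)\ge1/4$ and $p(n)\ge p(u)/3$.
\end{proof}

\begin{step}
\emph{Let $g\in\mathcal L$ and $h_s=P^{n-s}g$. For all $y\in\X$ and all integers
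$0\le s\le s'\le n$,}
\begin{equation}\label{eq:claim}
h_s(y)-h_{s'}(y)\le F(s'-s)+s'/u+p_y(u)\;.
\end{equation}
\end{step}
\begin{proof}
By {\bf A2}, each $h_s$ belongs to $\mathcal L$. Write $i=s'-s$. The inequality is
clear if $s'\ge u$, if $i=0$ or if $i\ge N$. So let $s'<u$ and $1\le i<N$, and assume
\eqref{eq:claim} for all larger values of $s'$.

Suppose first that $y\notin C$, so that $\sigma\ge1$. The left side equals
$\PE_y[g(X_{n-s})-g(X_{n-s'})]$. On $\{s'+\sigma<u\}$, apply the strong Markov
property and the induction hypothesis at $X_\sigma\in C$. On the complement, bound
the integrand by one. We obtain the upper bound
\[
F(i)+\PE_y[1\wedge\{(s'+\sigma)/u\}]\le F(i)+s'/u+p_y(u)\;.
\]

Suppose now that $y\in C$. Put $\ell=\ell(i)$ and $L=\tau_\ell\wedge i$. Let $\xi$ be
the sum of the laws under $\PP_y$ of $(X_k,k)$ and of $(X_{L+k},L+k)$. It has mass two.
Since $L\le i\le s'<u$, we have $s'+L+k\le n$. The strong Markov property gives
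\begin{equation}\label{eq:average}
2\{h_s(y)-h_{s'}(y)\}=\int\{h_{s+t}(z)-h_{s'+t}(z)\}\,\xi(\mathrm dz,\mathrm dt)\;.
\end{equation}
Define a measure on $\X\times\X\times\{\ell,\dots,i\}$ by
\[
\eta(\mathrm dz,\mathrm dz',j)
=\PE_y\big[\1_{\{\tau_\ell=j\}}\,K(y,X_j;\mathrm dz,\mathrm dz')\big]\;.
\]
By \eqref{eq:ell} and {\bf A3}, its mass $|\eta|$ is at least $\epsilon\beta$, and the
integral of $d(z,z')$ under $\eta$ is at most $\delta|\eta|$. The image of $\eta$ by
$(z,z',j)\mapsto(z,k)$ is dominated by the law of $(X_k,k)$. Its image by
$(z,z',j)\mapsto(z',j+k)$ is dominated by the law of $(X_{L+k},L+k)$. So $\xi$ is the
sum of these two images and a nonnegative measure $\zeta$ of mass $2-2|\eta|$.

The two images contribute to \eqref{eq:average} the integral under $\eta$ of
\[
\{h_{s+k}(z)-h_{s'+k}(z)\}+\{h_{s+j+k}(z')-h_{s'+j+k}(z')\}\;.
\]
Exchange $z$ and $z'$ in the two terms that carry a plus sign. The expression is then
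seen to be at most
\[
\{h_{s+j+k}(z)-h_{s'+k}(z)\}+\{h_{s+k}(z')-h_{s'+j+k}(z')\}+2d(z,z')\;.
\]
The lags are now $i-j\ge0$ and $i+j$, while the position and the second clock in each
bracket are unchanged. Apply the induction hypothesis to these two brackets and to the
integral under $\zeta$. Using \eqref{eq:concave} and $|\eta|\ge\epsilon\beta$ in the
second line,
\begin{align*}
2\{h_s(y)-h_{s'}(y)\}
&\le2F(i)+2s'/u+J-\int\{2F(i)-F(i+j)-F(i-j)-2\delta\}\,\mathrm d\eta\\
&\le2F(i)+2s'/u+J-(2\ell+4k)\,p(u)\;,
\end{align*}
where $J=\int\{t/u+p_z(u)\}\,\xi(\mathrm dz,\mathrm dt)$.

It remains to check that $J\le(2\ell+4k)p(u)$. We have $L/u\le1\wedge(\tau_\ell/u)$
and $1/u\le p(u)$. So by \eqref{eq:subadd} the term $t/u$ contributes at most
$(\ell+2k)p(u)$. The first visit to $C$ at or after time $k$ occurs no later than
$\tau_k$. The first one at or after $L+k$ occurs no later than $\tau_{\ell+k}$. So the
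term $p_z(u)$ also contributes at most $(\ell+2k)p(u)$.
\end{proof}

Take $s=0$ and $s'=1$ in \eqref{eq:claim}, for $g$ and for $1-g$. This yields
\[
\|P^n(x,\cdot)-P^{n-1}(x,\cdot)\|_d\le\frac1N+\sum_{r=1}^Nw(r)+\frac3n+3p_x(n)\;.
\]
The term $3/n\le3p(n)$ is absorbed when $384$ is replaced by $400$. By {\bf A2},
\eqref{eq:shift} follows.

\begin{step}
\emph{From a time shift to two starting points.}
\end{step}
A reduction of this kind is made for Harris chains in \cite{CK}. We may assume
$k\le2n$, since otherwise $kp(\rho)\ge1$. Let $g\in\mathcal L$, and let $\overline m$
and $\underline m$ be the supremum and infimum of $P^{2n}g$ on $C$. By {\bf A2} and
the choice of $\rho$, we have $|P^{2n-j}g-P^{2n}g|\le j/\rho$ on $C$ for
$0\le j\le n$. Let $z\in\X$ and $0\le t\le2n$. Apply the strong Markov property on
$\{t+\sigma<\rho\}$, and use $0\le g\le1$ on the complement. This gives
\begin{equation}\label{eq:sandwich}
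\underline m-b_t(z)\le P^{2n-t}g(z)\le\overline m+b_t(z)\;,\qquad
b_t(z):=\PE_z[1\wedge\{(t+\sigma)/\rho\}]\;.
\end{equation}
For $y\in C$, $P^kb_k(y)\le\PE_y[1\wedge(\tau_k/\rho)]\le kp(\rho)$.

Let $y,y'\in C$. Split $P^k(y,\cdot)$ and $P^k(y',\cdot)$ into the marginals of
$K(y,y';\cdot)$ and two remainders of mass $1-\epsilon$. Use
$P^{2n-k}g\in\mathcal L$ on the marginals and \eqref{eq:sandwich} on the remainders:
\[
P^{2n}g(y)-P^{2n}g(y')
\le\epsilon\delta+(1-\epsilon)(\overline m-\underline m)+2kp(\rho)\;.
\]
Taking the supremum gives $\overline m-\underline m\le\delta+2kp(\rho)/\epsilon$.
Then \eqref{eq:sandwich} with $t=0$ proves \eqref{eq:two}. \qed

\section{Proofs of the results of Section~\ref{sec:drift}}
\setcounter{step}{0}

\begin{proof}[Proof of Proposition~\ref{prop:drift}]
Put $V_0=V(x)+b\1_C(x)$. Iterating the drift inequality up to time $\tau$ gives
$\PE_x[\sum_{t<\tau}\phi\circ V(X_t)]\le V_0$ and
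$\PE_x[V(X_t)\1_{\{t<\tau\}}]\le V_0$. For $v\ge1$, separate the cases
$V(X_t)\le v$ and $V(X_t)>v$:
\[
\PP_x(\tau>t)\le\PE_x[\phi\circ V(X_t)\1_{\{t<\tau\}}]/\phi(v)+V_0/v\;.
\]
Hence
$\PE_x[\tau\wedge u]=\int_0^u\PP_x(\tau>\lfloor s\rfloor)\,\mathrm ds
\le V_0\{1/\phi(v)+u/v\}$. If $R_\phi(u)\ge2$, take $v=R_\phi(u)/2$. Then
$u=H_\phi(2v)\ge v/\phi(v)$, and so $\PE_x[1\wedge(\tau/u)]\le4V_0/R_\phi(u)$. This
bound is trivial if $R_\phi(u)<2$. All the assertions follow, since $\sigma=0$ when
$x\in C$ and $\sigma=\tau$ otherwise.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:W}]
Assumption {\bf A2} is immediate from $d\le1$. For $x,x'\in C$, couple $(X_m,X'_m)$
optimally, and fill in the earlier steps of each path by its conditional law. After
time $m$, use an optimal one step coupling. Then $Z_t=d(X_{m+t},X'_{m+t})$ is a
nonnegative supermartingale with $\PE Z_0\le1-\epsilon$. So the event
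$\Gamma=\{Z_t<1\text{ for all }t\}$ has probability at least $\epsilon$. By
induction, $\PE[Z_t\1_{\{Z_0<1,\dots,Z_{t-1}<1\}}]\le\lambda^t$. Hence
$\sum_tZ_t<\infty$ almost surely on $\Gamma$. For $k\ge m$, let $K$ be $\epsilon$ times
the law of $(X_k,X'_k)$ given $\Gamma$. For $k<m$, take $\epsilon$ times the product
coupling.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:poly}(i)]
Implied constants have the dependence stated for $M$. By
Proposition~\ref{prop:drift}, $p(u)\lesssim u^{-\alpha}$ and
$p_x(u)\lesssim V(x)u^{-\alpha}$. For $0<s\le1$, let $e(s)=\min_k(\delta_k+ks)$. Then
$e(s)\lesssim s\log(2/s)$ in case (a), and $e(s)\lesssim s^{\gamma/(1+\gamma)}$ in
case (b). Take $N=\lceil n^{\alpha/(2-\alpha)}\rceil$, so that
$n^{-\alpha}\asymp N^{\alpha-2}$. With the best choice of $k$,
\[
B_n\lesssim N^{-1}+n^{-\alpha}N^{1-\alpha}+e(n^{-\alpha})\,N^{(1-2\alpha)_+}\log(2N)\;.
\]
The second term is $O(1/N)$. So is the third: in case (a) because
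$2-\alpha>1+(1-2\alpha)_+$, and in case (b) because the condition on $\gamma$ is
equivalent to $(2-\alpha)\gamma/(1+\gamma)>1+(1-2\alpha)_+$. This proves
\eqref{eq:polyshift}. We can thus take $\rho\asymp n^{\alpha/(2-\alpha)}$ in
\eqref{eq:two}, and then $\rho^{-\alpha}\asymp n^{-\kappa}$. Choosing $k$ anew, the
first two terms of \eqref{eq:two} are $O(e(n^{-\kappa}))$. This proves
\eqref{eq:polytwo}.
\end{proof}

We finally prove Theorem~\ref{th:poly}(ii). The chain is built to remember the time
modulo a large integer $N$, and a fading coordinate occasionally reverses this
phase. All estimates are for $n$ large.

\begin{step}
\emph{The kernel.}
\end{step}
Let $N$ be the least even integer with $N^{2-\alpha}\ge160\,n^\alpha$. Then
$N=o(n)$ and $N^{-\alpha}\asymp n^{-\kappa}$. Let $N'$ be a multiple of $N$ in
$(n,2n]$, and put
\[
\theta=\frac{2\pi}N\;,\qquad j=\lceil N^\alpha\rceil\;,\qquad
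q=\frac{\sin\theta}{\sin j\theta}\sim N^{-\alpha}\;,\qquad Z=1+q+n^{-\alpha}\;.
\]
Let $f$ be the law with masses $1/Z$, $q/Z$ and $n^{-\alpha}/Z$ at $1$, $N-j$ and
$N'$. By the choice of $q$, the number $\Phi=1-\sum_lf_l\exp(\I\theta l)$ is real, and
\begin{equation}\label{eq:Phi}
0\le Z\Phi\le\theta^2(1+qj^2)/2\le40N^{\alpha-2}\le n^{-\alpha}/4\;.
\end{equation}

On $[0,1]$, let $S(v)=v/2$ in case (a) and $S(v)=v(1+v^{1/\gamma})^{-\gamma}$ in case
(b). Both $S(v)$ and $v-S(v)$ are nondecreasing. The orbit $v_t=S^t(1)$ equals
$2^{-t}$ in case (a) and $(1+t)^{-\gamma}$ in case (b). Put
$\chi(v)=N^{-\alpha}\wedge[\{v-S(v)\}/2]$.

Take $\X=[0,1]\times\mathbb N$ and $C=[0,1]\times\{0\}$. Let the distance between
$(v,r)$ and $(v',r')$ be $|v-v'|$ if $r=r'$, and $1$ otherwise. From $(v,r)$ with
$r\ge1$, the chain moves to $(S(v),r-1)$. From $(v,0)$ it moves to $(S(v),l-1)$. Here
the jump $l$ is set to $N/2$ with probability $\chi(v)$, and is otherwise drawn from
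$f$.

\begin{step}
\emph{The assumptions hold with constants independent of $n$.}
\end{step}
Assumption {\bf A1} holds with $\beta=1/2$. Jumps from $(v,0)$ and $(v',0)$ can be
coupled to differ with probability at most $|\chi(v)-\chi(v')|$. So two states with
the same $r$ are sent to mean distance at most
\[
|S(v)-S(v')|+|\chi(v)-\chi(v')|\le\{|v-v'|+|S(v)-S(v')|\}/2\;.
\]
This gives {\bf A2}, and {\bf W}$(3/4,1,1/4)$ in case (a). Starting from $C\times C$,
the second coordinates ever differ with probability at most
$\sum_t\chi(v_t)\le1/2$. This gives {\bf A3}$(k,1/2,v_k)$ for all $k$.

Let $V(v,r)=(1+r)^\alpha$ and $\phi(s)=\alpha s^{1-1/\alpha}$. Outside $C$ the drift
inequality follows from concavity. On $C$,
$PV\le1+qN^\alpha+n^{-\alpha}(2n)^\alpha+1\le6$. So {\bf D} holds with $b=6$.

\begin{step}
\emph{The phase survives until time $n$.}
\end{step}
Let $g(v,r)=\exp(\I\theta r)$. For probability measures $\xi,\xi'$ we have
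$|\xi(g)-\xi'(g)|\le2\|\xi-\xi'\|_d$. Write $g_t(r)=P^tg(0,r)$, and let $r_t$ be the
second coordinate of $X_t$. The quantity $\exp\{\I\theta(t+r_t)\}$ changes only when
$r_t=0$. Therefore
\begin{equation}\label{eq:increment}
|\exp(\I\theta)\,g_{t+1}(r)-g_t(r)|=\Phi\,\PP_{(0,r)}(r_t=0)\;.
\end{equation}
When $v=0$, each visit to $C$ is followed by the jump $N'>n$ with probability
$n^{-\alpha}/Z$. The mean number of visits up to time $n$ is thus at most
$Zn^\alpha$. Summing \eqref{eq:increment} and using \eqref{eq:Phi},
\begin{equation}\label{eq:phase}
|g_t(r)-\exp\{\I\theta(r-t)\}|\le1/4\;,\qquad0\le t\le n+1\;.
\end{equation}
Take $x=(0,0)$ and $x''=(0,N/2)$. By \eqref{eq:increment} and \eqref{eq:phase},
\[
|g_{n+1}(0)-g_n(0)|\ge\tfrac34|\exp(\I\theta)-1|-\Phi\ge2/N\;,\qquad
|g_n(N/2)-g_n(0)|\ge3/2\;.
\]
Since $V(x'')\asymp n^\kappa$, these give the first and third lower bounds.

\begin{step}
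\emph{The effect of the fading coordinate.}
\end{step}
Take $x'=(1,0)$. Summing the mean increments of $g_{n-t}(r_t)$ under $\PP_{x'}$, we
obtain
\[
P^ng(x)-P^ng(x')=\sum_{t=0}^{n-1}\PP_{x'}(r_t=0)\,\chi(v_t)\,
\{g_{n-t}(0)-g_{n-t-1}(N/2-1)\}\;.
\]
By \eqref{eq:phase}, the term in braces, multiplied by $\exp(\I\theta n)$, is within
$1/2$ of $2\exp(\I\theta t)$. The real part of this product is at least $1/2$ for
$t\le N/6$, and at least $-5/2$ for all $t$.

Let $t_0$ be the first $t$ with $\chi(v_t)<N^{-\alpha}$. Then $t_0\asymp\log N$ in
case (a), and $t_0\asymp N^{\alpha/(1+\gamma)}$ in case (b). In both cases
$t_0=o(N^\alpha)$ and $t_0N^{-\alpha}\asymp e_n$. Each jump differs from $1$ with
probability $O(N^{-\alpha})$, so $\PP_{x'}(r_t=0)\ge1/2$ for $t<t_0$. Finally,
$\sum_{t>N/6}\chi(v_t)\le v_{\lceil N/6\rceil}=o(e_n)$. Altogether,
\[
|P^ng(x)-P^ng(x')|\ge\tfrac14\,t_0N^{-\alpha}-o(e_n)\;,
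\]
which gives the second lower bound. \qed

\begin{thebibliography}{99}
\bibitem{BS} D.~P. Bertsekas and S.~E. Shreve. \emph{Stochastic Optimal Control: The
Discrete Time Case}. Academic Press, 1978.

\bibitem{BF} D.~Blackwell and D.~Freedman. The tail $\sigma$-field of a Markov chain
and a theorem of Orey. \emph{Ann. Math. Statist.} 35, 1964.

\bibitem{Butkovsky} O.~Butkovsky. Subgeometric rates of convergence of Markov
processes in the Wasserstein metric. \emph{Ann. Appl. Probab.} 24, 2014.

\bibitem{CK} I.~Chevyrev and A.~Korepanov. Rates of memory loss for null recurrent
Markov chains. arXiv:2501.10169, 2025.

\bibitem{DDM} R.~Douc, P.~Doukhan and E.~Moulines. Ergodicity of observation-driven
time series models and consistency of the maximum likelihood estimator.
\emph{Stochastic Process. Appl.} 123, 2013.

\bibitem{DFMS} R.~Douc, G.~Fort, E.~Moulines and P.~Soulier. Practical drift
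conditions for subgeometric rates of convergence. \emph{Ann. Appl. Probab.} 14, 2004.

\bibitem{DMS} R.~Douc, E.~Moulines and P.~Soulier. Subgeometric ergodicity of Markov
chains. arXiv:0706.1837, 2007.

\bibitem{DFM} A.~Durmus, G.~Fort and E.~Moulines. Subgeometric rates of convergence
in Wasserstein distance for Markov chains. \emph{Ann. Inst. H. Poincar\'e Probab.
Statist.} 52, 2016.

\bibitem{HMS} M.~Hairer, J.~C. Mattingly and M.~Scheutzow. Asymptotic coupling and a
general form of Harris' theorem with applications to stochastic delay equations.
\emph{Probab. Theory Related Fields} 149, 2011. arXiv:0902.4495.

\bibitem{Jaffe} A.~Q. Jaffe. A strong duality principle for equivalence couplings and
total variation. \emph{Electron. J. Probab.} 28, 2023.

\bibitem{JO} B.~Jamison and S.~Orey. Markov chains recurrent in the sense of Harris.
\emph{Z. Wahrsch. Verw. Gebiete} 8, 1967.

\bibitem{Kellerer} H.~G. Kellerer. Duality theorems for marginal problems.
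\emph{Z. Wahrsch. Verw. Gebiete} 67, 1984.

\bibitem{KS} A.~Kulik and M.~Scheutzow. Generalized couplings and convergence of
transition probabilities. \emph{Probab. Theory Related Fields} 171, 2018.

\bibitem{Lindvall} T.~Lindvall. \emph{Lectures on the Coupling Method}. Wiley, 1992.

\bibitem{Mineka} J.~Mineka. A criterion for tail events for sums of independent
random variables. \emph{Z. Wahrsch. Verw. Gebiete} 25, 1973.

\bibitem{Orey} S.~Orey. An ergodic theorem for Markov chains. \emph{Z. Wahrsch.
Verw. Gebiete} 1, 1962.

\bibitem{Ornstein} D.~Ornstein. Random walks I. \emph{Trans. Amer. Math. Soc.} 138,
1969.

\bibitem{OS} D.~Ornstein and L.~Sucheston. An operator theorem on $L_1$ convergence
to zero with applications to Markov kernels. \emph{Ann. Math. Statist.} 41, 1970.

\bibitem{PR} L.~Pratelli and P.~Rigo. Some duality results for equivalence couplings
and total variation. \emph{Electron. Commun. Probab.} 29, 2024.

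\bibitem{Villani} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem{maps} \emph{Rates of memory loss for infinite measure preserving
intermittent maps}. arXiv:2612.12807, 2026.
\end{thebibliography}

\end{document}
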